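\documentclass[fleqn,a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[USenglish]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Five Steps of Farsightedness Stabilize\\ Efficiency-Adjusted Deferred Acceptance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study priority-based matching problems with strict preferences and priorities, in which agents move one at a time and all look $k$ steps ahead. We show that the Pareto efficient matching obtained from the Efficiency-Adjusted Deferred Acceptance (EADA) algorithm with full consent forms a singleton horizon-$k$ vNM stable set for every $k\geq 5$, whatever the size of the market. The result covers objects with several units, provided that an agent who enters a full object may displace any holder of lower priority. The number five is optimal: in one problem, no matching belongs to a horizon-$k$ vNM stable set for all $k\geq 4$. In contrast, there is no finite $k$ for which a strategy-proof and Pareto efficient mechanism selects from a horizon-$k$ vNM stable set in all problems.
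\end{abstract}

\thispagestyle{empty}\newpage
\pagenumbering{arabic}

\section{Introduction}\label{S1}

When school seats or houses are allocated by priority, there may be no matching that is both Pareto efficient and stable. The Deferred Acceptance (DA) mechanism of Gale and Shapley (1962) gives up efficiency, and the Top Trading Cycles (TTC) mechanism gives up stability.\footnote{See Shapley and Scarf (1974) and Abdulkadiro\u{g}lu and S\"onmez (2003).} The conflict disappears when agents foresee all the consequences of their moves. Subjects in the laboratory, however, appear to look only a few steps ahead (Kirchsteiger, Mantovani, Mauleon and Vannetelbosch, 2016).

Atay, Mauleon and Vannetelbosch (2022) introduce the horizon-$k$ vNM stable set to measure how much foresight is needed. Agents move one at a time, and each mover compares her current match with the one she will have $k$ steps later. For one-to-one problems, they show that the TTC matching forms a singleton horizon-$k$ vNM stable set when $k\geq 3\gamma-1$, where $\gamma$ is the number of agents in the largest TTC cycle. They also lower this bound to $2\gamma+1$. Since $\gamma$ can be as large as the population, these bounds may require almost unlimited foresight. The published version of their paper reports, moreover, that the result does not carry over as it stands to many-to-one problems (Atay, Mauleon and Vannetelbosch, 2025b). They conclude by proposing to look for mechanisms that combine strategy-proofness with limited farsighted stability.

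Can a fixed amount of foresight reconcile efficiency with stability in every market? If so, which matching does it support, and can a strategy-proof mechanism select that matching?

We show that five steps are enough. Consider the matching obtained from Kesten's (2010) Efficiency-Adjusted Deferred Acceptance (EADA) algorithm when all agents consent. In every problem with strict preferences and priorities, this matching forms a singleton horizon-$k$ vNM stable set for every $k\geq 5$ (Theorem \ref{T1}). The theorem also holds when objects have several units and an entrant may displace any lower-priority holder of a full object. No other mechanism does better: in a problem with four agents, no matching belongs to a horizon-$k$ vNM stable set for all $k\geq 4$ (Theorem \ref{T2}).

The proof is constructive. From any matching, agents first use their priorities to claim objects they prefer, in such a way that no claimant is ever displaced afterwards. These claims lead to a matching in which nobody is better off than under EADA, so that only mutually beneficial trades remain. A trading cycle of any length can be carried out as a relay, in which each agent goes without her object for only a few steps. The remaining difficulty is timing. A claimant evaluates her claim exactly $k$ steps later, and she must not be waiting for a trade at that date. We show that the trades can always be scheduled around these dates when $k\geq 5$.

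Two further results explain why it is EADA that appears. First, although EADA is manipulable, this cannot be avoided. With $n\geq 3$ agents and $k\leq n$, there are priorities for which no strategy-proof and Pareto efficient mechanism always selects from a horizon-$k$ vNM stable set (Theorem \ref{T3}). Second, the known paths to the TTC matching let an agent seize an object she does not want, merely to evict its holder. If such moves are ruled out, the EADA matching is the only matching that perfectly farsighted agents can reach from every other one (Theorem \ref{T4}).

The closest earlier result is due to Do\u{g}an and Ehlers (2023). They show that the EADA matching is a singleton myopic-farsighted stable set, in the sense of Herings, Mauleon and Vannetelbosch (2020), when one side of the market is perfectly farsighted and the other is myopic. The idea that farsightedness supports EADA is thus theirs. Our contribution is that a horizon independent of the market suffices, together with the exact value of that horizon. Atay, Mauleon and Vannetelbosch (2025a) show that three steps stabilize the TTC matching in school choice, but there all the students of a cycle move together in a single step. Other foundations for EADA weaken the notion of blocking and do not measure foresight (Ehlers and Morrill, 2020; Troyan, Delacr\'etaz and Kloosterman, 2020; Reny, 2022). Our proofs rely on Tang and Yu's (2014) description of EADA by means of underdemanded objects.

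Section \ref{S2} presents the model and Section \ref{S3} the EADA algorithm. Section \ref{S4} recalls the horizon-$k$ vNM stable set. Section \ref{S5} proves the main result. Section \ref{S6} discusses (i) the optimality of the bound, (ii) strategy-proofness, and (iii) the characterization of EADA, and then concludes.

\section{Priority-based matching problems}\label{S2}

A problem $\langle I,S,q,P,F\rangle$ consists of
\begin{itemize}
\item[(\textbf{i})] a finite set $I$ of agents and a finite set $S$ of objects,
\item[(\textbf{ii})] a number $q_s\geq 1$ of units of each object $s$,
\item[(\textbf{iii})] a strict preference $P_i$ over $S\cup\{i\}$ for each agent $i$, where $i$ stands for being unassigned,
\item[(\textbf{iv})] a strict priority order $F_s$ over $I$ for each object $s$.
\end{itemize}
The problem is one-to-one if $q_s=1$ for all $s$. We write $R_i$ for the weak preference associated with $P_i$. Object $s$ is acceptable to $i$ if $sP_ii$. When we list a preference, we list only the acceptable objects, from best to worst.

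A matching $\mu$ gives each agent $i$ a match $\mu(i)\in S\cup\{i\}$, with $\#\mu^{-1}(s)\leq q_s$ for all $s$. The agents in $\mu^{-1}(s)$ are the holders of $s$. Object $s$ is full if it has $q_s$ holders, and otherwise it has vacant units. Let $\mathcal{M}$ be the set of matchings. A matching is Pareto efficient if no other matching is weakly preferred by all agents. A matching $\mu$ is stable if $\mu(i)R_ii$ for all $i$ and if, whenever $sP_i\mu(i)$, object $s$ is full and all its holders have higher priority than $i$. The agent-proposing DA algorithm yields a stable matching $\mu^D$ that every agent weakly prefers to any other stable matching (Gale and Shapley, 1962).

Given $I$, $S$, $q$ and $F$, a mechanism $\psi$ selects a matching $\psi(P)$ for each preference profile $P$. It is Pareto efficient if it always selects a Pareto efficient matching. It is strategy-proof if $\psi(P)(i)\,R_i\,\psi(P_i',P_{-i})(i)$ for all $P$, $i$ and $P_i'$.

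\section{The Efficiency-Adjusted Deferred Acceptance algorithm}\label{S3}

Tang and Yu (2014) show that the following algorithm yields the outcome of Kesten's (2010) mechanism when all agents consent. Let $I^1=I$ and $S^1=S$.

\begin{itemize}
\item[Round $t$.] Run DA on the problem restricted to $I^t$ and $S^t$. Let $\mu^t$ be the matching that gives the agents of $I^t$ their DA matches and gives all other agents their matches under $\mu^{t-1}$. An object of $S^t$ is \emph{underdemanded} if no agent $i\in I^t$ strictly prefers it to $\mu^t(i)$. Remove the underdemanded objects, their holders, and the agents of $I^t$ who are unassigned. Let $I^{t+1}$ and $S^{t+1}$ be the remaining agents and objects.

\item[End.] The algorithm stops at the first round $r$ with $I^{r+1}=\emptyset$. The EADA matching is $\mu^E=\mu^r$.
\end{itemize}

Each round removes at least one agent, and $\mu^E$ is Pareto efficient (Tang and Yu, 2014). An agent removed in round $t$ has the match $\mu^E(i)$ under $\mu^t,\ldots,\mu^r$. We use two more properties.
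\begin{itemize}
\item[(E1)] For every $i$, we have $\mu^r(i)\,R_i\cdots R_i\,\mu^1(i)\,R_i\,i$.
\item[(E2)] If $h\in I^t$ and $sP_h\mu^t(h)$, then $s$ is full at $\mu^t$, and all its holders at $\mu^t$ belong to $I^{t+1}$ and have higher priority for $s$ than $h$.
\end{itemize}
Property (E1) holds because the restriction of $\mu^t$ is stable in the problem of round $t+1$. For (E2), note that by (E1) agent $h$ prefers $s$ to her match in each of the rounds $1,\ldots,t$. Hence $s$ is not removed in these rounds, and neither are its holders at $\mu^t$. The rest follows from the stability of DA in round $t$.

Given a matching $\nu$, say that agent $i$ is \emph{above} $\mu^t$ if $\nu(i)P_i\mu^t(i)$ and \emph{below} $\mu^t$ if $\mu^t(i)P_i\nu(i)$. The next lemma is a counting argument in the spirit of the Blocking Lemma (see Roth and Sotomayor, 1990).

\begin{lemma}\label{L1}
Suppose that, at $\nu$, no agent outside $I^t$ is above $\mu^t$ and some agent of $I^t\setminus I^{t+1}$ is above $\mu^t$. Then there is an object $s$, held at $\nu$ by an agent above $\mu^t$, such that the agents $i$ below $\mu^t$ with $\mu^t(i)=s$ outnumber the vacant units of $s$ at $\nu$.
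\end{lemma}

\begin{proof}
Let $A\subseteq I^t$ be the set of agents above $\mu^t$. By (E1), each of them holds an object at $\nu$. For $s\in\nu(A)$, let $a_s$ be the number of agents of $A$ who hold $s$ at $\nu$, and let $v_s$ be the number of its vacant units at $\nu$. By (E2), exactly $q_s$ agents hold $s$ at $\mu^t$. Among them, say that $e_s$ also hold $s$ at $\nu$, $x_s$ are above $\mu^t$, and $y_s$ are below $\mu^t$. Then
\[
e_s+x_s+y_s=q_s\geq e_s+a_s+v_s,\qquad\text{so}\qquad y_s-v_s\geq a_s-x_s .
\]
The numbers $a_s$ add up to $\#A$. By (E2), the numbers $x_s$ count only agents of $A\cap I^{t+1}$, so they add up to less than $\#A$. Hence $y_s>v_s$ for some $s\in\nu(A)$.
\end{proof}

\section{Horizon-$k$ vNM Stable Set}\label{S4}

A \emph{move} of agent $i$ changes the current matching in one of three ways.
\begin{itemize}
\item[(\textbf{i})] She leaves her object and becomes unassigned.
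\item[(\textbf{ii})] She takes a vacant unit of an object that she does not hold.
\item[(\textbf{iii})] She takes a unit of a full object that she does not hold by \emph{displacing} a holder of lower priority, who becomes unassigned.
\end{itemize}
In (ii) and (iii), the unit that she held before, if any, becomes vacant. In one-to-one problems, these moves and the two definitions below are those of Atay, Mauleon and Vannetelbosch (2022). With several units, rule (iii) is the replacement rule of Atay, Mauleon and Vannetelbosch (2025a), applied to a single entrant.\footnote{The displaced agent must have lower priority than the entrant, but she need not be the holder with the lowest priority. Our proof uses this freedom when objects have several units.}

\begin{definition}\label{D1}
Let $k\in\{1,2,\ldots\}\cup\{\infty\}$. A horizon-$k$ improving path from $\mu_0$ to $\mu_L$, with $L\geq 1$, is a sequence of distinct matchings $\mu_0,\ldots,\mu_L$ in which each $\mu_{l+1}$ results from $\mu_l$ by a move of some agent $i$ with $\mu_{\min\{l+k,L\}}(i)\,P_i\,\mu_l(i)$.
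\end{definition}

Let $\phi_k(\mu)$ be the set of matchings at which some horizon-$k$ improving path from $\mu$ ends. It is convenient to speak of dates. The move made at date $\tau$ produces the matching of date $\tau$. It is \emph{evaluated} at date $\tau+k-1$, or at the end of the path if that comes first.

\begin{definition}\label{D2}
A set $V\subseteq\mathcal{M}$ is a horizon-$k$ vNM stable set if it satisfies
\begin{itemize}
\item[(\textbf{i})] internal stability (IS): $\phi_k(\mu)\cap V=\emptyset$ for every $\mu\in V$;
\item[(\textbf{ii})] external stability (ES): $\phi_k(\mu)\cap V\neq\emptyset$ for every $\mu\notin V$.
\end{itemize}
\end{definition}

For $k=\infty$ we speak of farsighted improving paths and of vNM farsighted stable sets. Since the matchings along a path are distinct, $\phi_k=\phi_\infty$ for all $k\geq\#\mathcal{M}$. Note also that (ES) forces a matching $\mu$ with $\phi_k(\mu)=\emptyset$ into every horizon-$k$ vNM stable set.

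\section{Main Result}\label{S5}

\begin{theorem}\label{T1}
Let $\langle I,S,q,P,F\rangle$ be a priority-based matching problem and let $\mu^E$ be its EADA matching. Then $\{\mu^E\}$ is a horizon-$k$ vNM stable set for every $k\geq 5$, including $k=\infty$.
\end{theorem}

We first show that moves which require no foresight at all can displace every agent who is better off than at $\mu^E$.

\begin{lemma}\label{L2}
From every matching $\nu$ there is a finite, possibly empty, sequence of moves, called \emph{claims}, that leads to a matching $\sigma$ with $\mu^E(i)R_i\sigma(i)$ for all $i$, and such that
\begin{itemize}
\item[(a)] each claim gives its author an acceptable object that she strictly prefers to her current match;
\item[(b)] no agent is displaced after she has made a claim;
\item[(c)] a claim that displaces nobody is immediately followed by a claim on the same object.
\end{itemize}
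\end{lemma}

\begin{proof}
We proceed in stages $t=1,\ldots,r$. At the start of stage $t$, no agent outside $I^t$ will be above $\mu^t$. This is trivially true for $t=1$.

As long as some agent of $I^t\setminus I^{t+1}$ is above $\mu^t$, apply Lemma \ref{L1} to the current matching. It gives an object $s$, a holder $h\in I^t$ of $s$ who is above $\mu^t$, and $v+1$ agents $i$ below $\mu^t$ with $\mu^t(i)=s$, where $v\geq 0$ is the number of vacant units of $s$. Let these agents take $s$ one after the other. The first $v$ fill the vacant units. The last one displaces $h$, which she may do by (E2). Agent $h$ is now unassigned, so by (E1) she is no longer above $\mu^t$, and no other agent has become so. Hence the stage ends. At that point no agent outside $I^{t+1}$ is above $\mu^t$, and $\mu^t$ agrees with $\mu^{t+1}$ on these agents. After stage $r$, nobody is above $\mu^E$.

Properties (a) and (c) hold by construction. For (b), a claim made by $i$ in stage $t'$ gives her $\mu^{t'}(i)$. By (E1), this match does not put her above $\mu^t$ for any $t\geq t'$, and only agents above $\mu^t$ are displaced in stage $t$.
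\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
A singleton satisfies (IS). For (ES), write $\mu=\mu^E$ and fix a matching $\nu\neq\mu$ and a finite $k\geq 5$. Take the claims and the matching $\sigma$ of Lemma \ref{L2}. We build a path from $\nu$ to $\mu$ by inserting trades among the claims. The path will be both a horizon-$k$ improving path and a farsighted improving path, which also covers $k=\infty$.

\medskip\noindent\textbf{Step 1. Trading cycles.}
For each agent $i$ such that $\sigma(i)$ and $\mu(i)$ are distinct objects, draw an arc from $\sigma(i)$ to $\mu(i)$. Fix a maximal family of arc-disjoint directed cycles, none of which visits an object twice. We identify each cycle $C$ with its $m\geq 2$ agents, called its members. For a member $i$, let $i^+$ be the member with $\sigma(i^+)=\mu(i)$, and let $i^-$ be the member with $\mu(i^-)=\sigma(i)$. Every member $i$ strictly prefers $\mu(i)$ both to $\sigma(i)$ and to being unassigned.

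The \emph{closing claim} of $C$ is the last claim made by one of its members, if there is one. No member is displaced by the closing claim or by a later claim, because she would then need a further claim to be assigned at $\sigma$. So, just before the closing claim, every member $i$ other than its author holds $\sigma(i)$. If $C$ has no closing claim, then every member $i$ holds $\sigma(i)$ from the start and is never displaced.

We \emph{execute} a cycle by bringing each of its members $i$ to $\mu(i)$. The cycles without a closing claim are executed first. We then follow the sequence of claims, and execute each other cycle when its closing claim comes up. After the execution, every object has as many holders as at the corresponding point of the sequence of Lemma \ref{L2}. Since the later claims involve no member of the cycle, they remain feasible and displace the same agents.

\medskip\noindent\textbf{Step 2. Incentives.}
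Besides claims, the path contains three kinds of moves. None of them displaces anybody.
\begin{itemize}
\item A \emph{final move} takes agent $i$ to $\mu(i)$, where she stays until the end.
\item A member $i$ of the cycle being executed may \emph{step aside}, that is, give up $\sigma(i)$. She then \emph{waits} until her next move. Normally she becomes unassigned. The author of the closing claim may instead \emph{retreat} right after that claim, that is, go back to the match she had just before it. A retreat is feasible because the unit that she has just left, if any, is still vacant.
\item In one case, a waiting agent $i$ \emph{returns} to $\sigma(i)$.
\end{itemize}
Every move of an agent $i$ starts from a match that is strictly worse for her than $\mu(i)$. This is the incentive condition for $k=\infty$. For the finite horizon $k$, it shows that final moves are always profitable.

After a claim, its author does at least as well as the object she claimed at every date at which she is not waiting. While in retreat, she holds the object of her second-to-last claim, if she has made one. Nobody waits at the end of the path. Hence all moves are profitable at horizon $k$ if the following two conditions hold.
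\begin{itemize}
\item[(W1)] An agent who steps aside or returns at date $\tau$ has made her final move by date $\tau+k-1$.
\item[(W2)] If a claim is evaluated at a date at which its author waits, then she is in retreat and the claim is not her last one.
\end{itemize}

\medskip\noindent\textbf{Step 3. The relay.}
Suppose that every member $i$ of $C$ holds $\sigma(i)$, and call the current date $0$. For a member $d$ and an integer $u$ with $2\leq u\leq\min\{m,k-1\}$, the relay $\rho(d,u)$ executes $C$ as follows.

At date $1$, agent $d$ steps aside. From then on, before each operation below, exactly one member $w$ waits. The members who have not yet moved in the relay form a \emph{string} $w^+,w^{++},\ldots,z$, which may be empty. A unit of $\mu(z)$ is vacant, or a unit of $\mu(w)$ if the string is empty. At the next date $\tau$, we perform the first operation that applies.
\begin{itemize}
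\item If the string is empty, then $w$ makes her final move and the relay ends.
\item If the string has at least two agents and $\tau\in\{u,\,u+(k-2),\,u+2(k-2),\ldots\}$, then $w^+$ steps aside at date $\tau$, and $w$ makes her final move at date $\tau+1$ by taking the unit just released. Agent $w^+$ is now the waiting member.
\item Otherwise, $z$ makes her final move, which releases a unit of $\mu(z^-)$.
\end{itemize}
The last two operations preserve the situation described above. Agent $d$ makes her final move at date $u+1\leq k$. Any other agent who steps aside at date $\tau$ makes her final move by date $\tau+(k-2)+1$. So the relay satisfies (W1). Moreover,
\begin{itemize}
\item[(R)] $d$ waits only at dates $1,\ldots,u$; agent $d^+$ waits only if $u<m$, and only at dates from $u$ on; any other member waits only at dates from $u+k-2\geq k$ on.
\end{itemize}
A cycle without a closing claim is executed by any relay. Condition (W2) is then vacuous, since its members make no claims.

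\medskip\noindent\textbf{Step 4. Cycles with a closing claim.}
Let $j$ be the author of the closing claim of $C$.

Suppose first that this claim displaces nobody, so that $\sigma(j)=\mu(j^-)$ has a vacant unit. We omit the claim. Instead, the members $j^-,j^{--},\ldots,j^+$ and finally $j$ make their final moves in this order. Nobody waits.

Suppose now that the closing claim displaces somebody, and give it date $0$. For $0\leq l\leq k-1$, let $b_l$ be the author of the move made at date $l-k+1$. If there is no such move, let $b_l$ be a dummy outside $C$. Thus the move of $b_l$ is due to be evaluated at date $l$, and $b_{k-1}=j$. No move made so far is evaluated after date $k-1$. By (R), a relay $\rho(d,u)$ that starts at date $1$ satisfies (W2) if
\begin{itemize}
\item[(A)] $d\notin\{b_1,\ldots,b_u\}$, or else $d=j$ retreats and $u\leq k-2$; and
\item[(B)] $u=m$ or $d^+\notin\{b_u,\ldots,b_{k-1}\}$.
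\end{itemize}

\noindent\emph{Case 1: $m\leq k-2$ or $j^+\neq b_{k-2}$.} Use $\rho(j,\min\{m,k-2\})$ and let $j$ retreat. Both (A) and (B) hold.

\smallskip\noindent In the remaining cases, $m\geq k-1\geq 4$ and $j^+=b_{k-2}$.

\smallskip\noindent\emph{Case 2: $b_1,\ldots,b_{k-1}$ are not $k-1$ distinct members of $C$.} At most $k-2$ members appear in this list. If $m=k-1$, choose any member $d$ outside the list. If $m\geq k$, at least two members are outside the list, and we choose one with $d^+\neq j$. Then $\rho(d,k-1)$ satisfies (A) and (B).

\smallskip\noindent\emph{Case 3: $b_1,\ldots,b_{k-1}$ are distinct members and $b_1^-\neq b_2$.} Use $\rho(b_1^-,2)$. Condition (A) holds because $b_1^-\notin\{b_1,b_2\}$, and (B) holds because $b_1\notin\{b_2,\ldots,b_{k-1}\}$.

\smallskip\noindent\emph{Case 4: $b_1,\ldots,b_{k-1}$ are distinct members and $b_1^-=b_2$.} Here we delay the relay by two dates. Since $b_1^-\neq b_2^-$, we can choose $d\in\{b_1,b_2\}$ such that $p=d^-$ differs from $b_0$. We have $p\in\{b_1^-,b_1^{--}\}$ and $m\geq 3$, so $p\neq b_1$. We also have $p\neq j$, because $p^+\in\{b_1,b_2\}$ whereas $j^+=b_{k-2}$ and $k-2\geq 3$. Replace the closing claim by three moves:
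\begin{center}
$p$ steps aside at date $0$;\quad $j$ makes her claim at date $1$;\quad $p$ returns at date $2$.
\end{center}
These moves are feasible because $\sigma(p)\neq\sigma(j)$. Agent $p$ waits at dates $0$ and $1$, which respects (W2) since $p\notin\{b_0,b_1\}$. The moves due to be evaluated at the next $k-1$ dates, namely $3,\ldots,k+1$, have the authors
\[
b_3,\ \ldots,\ b_{k-2},\ p,\ j,\ p .
\]
Agent $d$ is not in this list, and $d^+\neq p$ because $m\geq 3$. Hence the relay $\rho(d,k-1)$, started at date $3$, satisfies (A) and (B) for this new list. Its second move is the final move of $p=d^-$. That move is made at date $4\leq k-1$, so (W1) also holds for the two inserted moves of $p$.

\medskip\noindent\textbf{Step 5. The remaining agents.}
Once all claims and cycles have been dealt with, every agent $i$ outside the cycles has the match $\sigma(i)$. First, those with $\mu(i)=i\neq\sigma(i)$ leave their objects. Now suppose that some agent $i$ does not yet hold $\mu(i)$. If $\mu(i)$ is full, then one of its holders $i'$ has $\mu(i')\neq\mu(i)$, and we turn to $i'$. By the maximality of the family in Step 1, the remaining arcs contain no cycle. So this search ends at an agent whose object under $\mu$ has a vacant unit, and she makes her final move. Repeating the argument, we reach $\mu$.

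\medskip\noindent\textbf{Step 6. The matchings along the path are distinct.}
We first record the following fact. If somebody waits at a date by which a claim has been made, then the latest claim displaced an agent who is still unassigned. This is clear when the latest claim is the closing claim, since the agent it displaces is not a member and only members move during the execution. The only other possibility is date $0$ in Case 4. There, the latest claim is the last claim of $b_{k-2}=j^+$, so it is a claim on $\sigma(j^+)$. In the sequence of Lemma \ref{L2}, it is immediately followed by the claim of $j$ on $\sigma(j)\neq\sigma(j^+)$. By (c) it displaces somebody, and that agent has not moved since.

Suppose that the matchings of two dates $\tau<\tau'$ coincide, and consider the moves made at dates $\tau+1,\ldots,\tau'$. Call claims and final moves \emph{advances}. By construction, a run of consecutive moves that are not advances has at most two moves, made by different agents. Such a run, or part of it, cannot restore a matching. So there is an advance among the moves considered. Let $i$ be the author of the first one.

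Nobody is displaced between date $\tau$ and this advance. If it is a claim, then $i$ has not stepped aside before, and she makes it from her match of date $\tau$. If it is a final move, it gives her $\mu(i)$, which she strictly prefers to every match from which she moves. In both cases the advance makes $i$ strictly better off than at date $\tau$, and she remains so whenever she is not waiting. Hence $i$ waits at date $\tau'$, and her advance was a claim.

By the fact above, the latest claim up to date $\tau'$, which was made after date $\tau$, displaced an agent $h$ who is unassigned at date $\tau'$. By (b) and Step 1, agent $h$ had never moved before being displaced. So she held an object at date $\tau$, a contradiction.

\medskip\noindent\textbf{End.}
The path consists of distinct matchings and satisfies (W1) and (W2). Therefore $\mu\in\phi_k(\nu)$ and $\mu\in\phi_\infty(\nu)$.
\end{proof}

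\begin{corollary}
For every $k\geq 5$, every priority-based matching problem has a horizon-$k$ vNM stable set that consists of a single Pareto efficient matching.
\end{corollary}

The following family of problems illustrates the construction. It also provides the negative results of Section \ref{S6}.

\begin{example}\label{Ex1}
Let $m\geq 2$, $I=\{i_0,i_1,\ldots,i_m\}$ and $S=\{s_1,\ldots,s_m\}$, with one unit of each object. Write $s_{m+1}=s_1$. Preferences and priorities are as follows, where dots stand for the remaining agents in any order.
\begin{center}
\begin{tabular}{cc}
\multicolumn{2}{c}{Agents}\\
\hline
$P_{i_0}$ & $P_{i_a}$ $(1\leq a\leq m)$\\
\hline
$s_1$ & $s_{a+1}$\\
 & $s_a$\\
 & \\
 &
\end{tabular}
\qquad\qquad
\begin{tabular}{cc}
\multicolumn{2}{c}{Objects}\\
\hline
$F_{s_1}$ & $F_{s_a}$ $(2\leq a\leq m)$\\
\hline
$i_1$ & $i_a$\\
$i_0$ & $i_{a-1}$\\
$i_m$ & $\vdots$\\
$\vdots$ &
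\end{tabular}
\end{center}
For $a\geq 1$ we have $\mu^D(i_a)=s_a$ and $\mu^E(i_a)=s_{a+1}$. Agent $i_0$ is unassigned at both matchings. For $1\leq a\leq m$, let $\alpha_a$ be the matching at which $i_0$ holds $s_1$, agent $i_a$ is unassigned, and $i_c$ holds $s_{c+1}$ if $1\leq c<a$ and $s_c$ if $c>a$.
\end{example}

Take $k=5$ and start from $\alpha_m$. Agents $i_m,\ldots,i_1$ claim $s_m,\ldots,s_1$ in turn. This leads through $\alpha_{m-1},\ldots,\alpha_1$ to $\sigma=\mu^D$, where the agents $i_1,\ldots,i_m$ form one trading cycle. If $m=3$, Case 1 applies: $i_1$ retreats to being unassigned, and then $i_3$, $i_2$ and $i_1$ take their first choices. If $m=4$, Case 4 applies with $d=i_4$ and $p=i_3$, and the path is as follows.
\begin{center}
\begin{tabular}{c|ccccccccccc}
Date & 1&2&3&4&5&6&7&8&9&10&11\\
\hline
Mover & $i_4$&$i_3$&$i_2$&$i_3$&$i_1$&$i_3$&$i_4$&$i_3$&$i_2$&$i_1$&$i_4$\\
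New match & $s_4$&$s_3$&$s_2$&$i_3$&$s_1$&$s_3$&$i_4$&$s_4$&$s_3$&$s_2$&$s_1$
\end{tabular}
\end{center}
Four dates after each of her moves, or at the end if that comes first, every mover is strictly better off than she was just before the move.

\begin{remark}
As for any vNM stable set, Theorem \ref{T1} does not say that no improving path leaves $\mu^E$. In Example \ref{Ex1}, the move of $i_0$ from $\mu^E$ to $\alpha_m$ is such a path. The theorem says that an improving path leads back to $\mu^E$ from every other matching.
\end{remark}

\section{Discussion}\label{S6}

\subsection{The bound on $k$ is optimal}

No choice of matching allows us to replace five by four in Theorem \ref{T1}. This remains true if we only ask that the matching belong to some stable set.

\begin{theorem}\label{T2}
Consider the problem of Example \ref{Ex1}.
\begin{itemize}
\item[(i)] For every $m\geq 2$, the set $\{\mu^E\}$ is the unique vNM farsighted stable set.
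\item[(ii)] For $m=3$, the matching $\mu^E$ belongs to no horizon-$4$ vNM stable set.
\item[(iii)] For $m=3$ and $k\leq 3$, no Pareto efficient matching belongs to a horizon-$k$ vNM stable set.
\end{itemize}
In particular, for $m=3$, no matching belongs to a horizon-$k$ vNM stable set for all $k\geq 4$.
\end{theorem}

\begin{proof}
Along an improving path, an agent who holds her first choice does not move. For $a\geq 1$, agent $i_a$ cannot be displaced from $s_a$. At $\mu^D$, the only feasible moves are for some $i_a$ to leave $s_a$. We also use the following observation.
\begin{itemize}
\item[(O)] If $\beta(i_0)=s_1$, then $\mu^D\in\phi_k(\beta)$ for every $k$.
\end{itemize}
Indeed, let $i_m,\ldots,i_1$ take $s_m,\ldots,s_1$ in turn, skipping any agent who already holds her object. When $i_a$ moves, somebody else holds $s_{a+1}$. So $s_a$ is an improvement for her, and she keeps it.

\medskip\noindent(i) Consider a farsighted improving path from $\mu^D$. Its first mover $i_a$ must end up with $s_{a+1}$. The holder of $s_{a+1}$ at $\mu^D$ must then give it up voluntarily, so she too ends up with her first choice, and so on around the cycle. Hence $\phi_\infty(\mu^D)\subseteq\{\mu^E\}$.

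Let $V$ be a vNM farsighted stable set and suppose that $\mu^E\notin V$. By (ES), we have $\mu^D\in V$, and there is some $\beta\in V\cap\phi_\infty(\mu^E)$. Only $i_0$ can make the first move from $\mu^E$, so $\beta(i_0)=s_1$. Then (O) contradicts (IS). Thus $\mu^E\in V$, and Theorem \ref{T1} together with (IS) gives $V=\{\mu^E\}$.

\medskip\noindent(ii) Let $\mu_0=\alpha_3,\mu_1,\ldots,\mu_L$ be a horizon-$4$ improving path. We show that it is an initial segment of $\alpha_3,\alpha_2,\alpha_1,\mu^D$. Each statement below about a date applies if the path reaches that date.

At $\alpha_3$, only $i_3$ can move, and she can only take $s_3$. So $\mu_1=\alpha_2$. At $\alpha_2$, either $i_2$ takes $s_2$ or $i_3$ leaves. If $i_3$ leaves at date $2$, she must hold $s_1$ by date $5$. But first $i_2$ must displace $i_1$, then $i_1$ must displace $i_0$, and then $i_1$ must give up $s_1$. So $i_3$ cannot take $s_1$ before date $6$. Hence $\mu_2=\alpha_1$.

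Agent $i_3$ cannot hold $s_1$ at date $4$. Her move of date $1$ therefore requires her to hold $s_3$ at date $4$. If she left $s_3$ at date $3$, she would have to hold $s_1$ by date $6$. The move of date $4$ would then have to be the displacement of $i_0$ by $i_1$, and $i_3$ would not hold $s_3$ at date $4$. So $i_3$ holds $s_3$ through date $4$. It follows that $i_2$ cannot hold $s_3$ at date $5$. Her move of date $2$ therefore requires her to hold $s_2$ at date $5$.

At $\alpha_1$, it remains that $i_2$ leaves or that $i_1$ takes $s_1$. If $i_2$ leaves at date $3$, she must hold $s_3$ by date $6$. Then $i_3$ moves at date $5$, so $i_2$ retakes $s_2$ at date $4$. This gives $\mu_4=\mu_2$, which is not allowed. Hence $\mu_3=\mu^D$.

The move of date $4$ must now be that $i_2$ or $i_1$ leaves, and the path cannot end there. If $i_2$ leaves, she retakes $s_2$ at date $5$, so $\mu_5=\mu_3$. If $i_1$ leaves, she must hold $s_2$ by date $7$. Since $i_2$ holds $s_2$ at date $5$, agent $i_2$ gives it up at date $6$ and $i_1$ takes it at date $7$. The move of $i_1$ at date $3$ then requires her to hold $s_1$ at date $6$. So she retakes it at date $5$, and again $\mu_5=\mu_3$. Hence $L\leq 3$.

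We have shown that $\phi_4(\alpha_3)\subseteq\{\alpha_2,\alpha_1,\mu^D\}$. The initial segments of $\mu^E,\alpha_3,\alpha_2,\alpha_1$ show that $\alpha_3,\alpha_2,\alpha_1\in\phi_4(\mu^E)$. Also $\mu^E\in\phi_4(\mu^D)$: agent $i_1$ leaves, and then $i_3$, $i_2$ and $i_1$ take their first choices. By (IS), a horizon-$4$ vNM stable set that contains $\mu^E$ contains none of $\alpha_3,\alpha_2,\alpha_1,\mu^D$. It then violates (ES) at $\alpha_3$.

\medskip\noindent(iii) Let $k\leq 3$. The first mover $i_a$ on a path from $\mu^D$ must hold $s_{a+1}$ by date $3$. So the holder of $s_{a+1}$ gives it up at date $2$, and $i_a$ takes it at date $3$. The second mover must hold her own first choice by date $4$. This is impossible, because the third agent of the cycle still holds that object at date $3$ and cannot be displaced from it. Hence $\phi_k(\mu^D)=\emptyset$, and $\mu^D$ belongs to every horizon-$k$ vNM stable set.

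A Pareto efficient matching either gives $s_1$ to $i_0$ or equals $\mu^E$. In the first case it has a horizon-$k$ improving path to $\mu^D$ by (O). In the second case, $\mu^E,\alpha_3,\alpha_2,\alpha_1,\mu^D$ is such a path, because $i_0$ holds $s_1$ through date $3$. The conclusion follows from (IS).

\medskip The last assertion of the theorem follows from (i), (ii) and the fact that $\phi_k=\phi_\infty$ for large $k$.
\end{proof}

\subsection{Strategy-proofness}

The EADA mechanism is not strategy-proof (Kesten, 2010). We now show that no strategy-proof mechanism can take its place, even if five is replaced by any other constant. Call a mechanism \emph{horizon-$k$ stable} if, at every preference profile, its outcome belongs to some horizon-$k$ vNM stable set.

\begin{theorem}\label{T3}
Let $n\geq 3$ and $1\leq k\leq n$. There are one-to-one priorities for $n$ agents under which no strategy-proof and horizon-$k$ stable mechanism is Pareto efficient, and no such mechanism is horizon-$\infty$ stable.
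\end{theorem}

\begin{proof}
Take the agents, objects, priorities and profile $P$ of Example \ref{Ex1} with $m=n-1$. Throughout, $\mu^D$, $\mu^E$ and $\alpha_m$ denote the matchings defined there. Let $\psi$ be strategy-proof and horizon-$k$ stable. We show that $\psi(P)=\mu^D$. This suffices, because $\mu^D$ is not Pareto efficient and, by Theorem \ref{T2}(i), belongs to no vNM farsighted stable set.

Consider any profile at which $i_a$ ranks $s_a$ first, where $a\geq 1$, and any horizon-$k$ vNM stable set $V$ for that profile. Suppose that some $\beta\in V$ has $\beta(i_a)\neq s_a$. Let $\beta'$ result from $\beta$ when $i_a$ takes $s_a$. By (IS), we have $\beta'\notin V$, so a horizon-$k$ improving path leads from $\beta'$ into $V$. Agent $i_a$ keeps $s_a$ along this path. Placing $\beta$ in front of it thus gives a horizon-$k$ improving path, contrary to (IS). Hence $\psi$ gives $s_a$ to $i_a$ whenever she ranks it first. By strategy-proofness, $\psi$ always gives $i_a$ a match that she weakly prefers to $s_a$. It follows that $\psi(P)\in\{\mu^D,\mu^E\}$.

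Suppose that $\psi(P)=\mu^E$. Let $P'$ differ from $P$ only in that $s_1$ is the only object acceptable to $i_m$. She could obtain $s_1$ by reporting $P_{i_m}$, so $\psi(P')$ gives her $s_1$. Then $i_1$ receives $s_2$, agent $i_2$ receives $s_3$, and so on. Thus $\psi(P')=\mu^E$.

Under $P'$, every agent except $i_m$ holds her first choice at $\alpha_m$. So an improving path from $\alpha_m$ starts with a move of $i_m$, who must hold $s_1$ by date $k$. Only $i_1$ can displace $i_0$ from $s_1$. For $1\leq a<m$, agent $i_a$ moves only after being displaced from $s_{a+1}$, which only $i_{a+1}$ can do. Hence there must be $m$ displacements, after which $i_1$ must give up $s_1$ and $i_m$ must take it. This requires $m+2=n+1>k$ moves. So $\phi_k(\alpha_m)=\emptyset$ under $P'$, and $\alpha_m$ belongs to every horizon-$k$ vNM stable set. But $\alpha_m\in\phi_k(\mu^E)$ through one move of $i_0$. By (IS), the matching $\psi(P')=\mu^E$ belongs to no such set, a contradiction.
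\end{proof}

The TTC mechanism is strategy-proof and Pareto efficient. So the dependence on the market in the bounds of Atay, Mauleon and Vannetelbosch (2022) cannot be removed, either for TTC or for any other mechanism with these two properties.

\subsection{Sincere use of priorities}

In the last proof, agent $i_m$ could regain $s_1$ only by first seizing an object that she finds unacceptable. The paths of Theorem \ref{T1} never use priorities in this way, and this property singles out the EADA matching.

\begin{definition}
An improving path is \emph{sincere} if, whenever an agent displaces somebody, she strictly prefers the object that she takes to every match from which she has moved so far, including her current match.
\end{definition}

\begin{theorem}\label{T4}
In every priority-based matching problem, $\mu^E$ is the only matching that can be reached from every other matching by a sincere farsighted improving path.
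\end{theorem}

\begin{proof}
On the paths built for Theorem \ref{T1}, only claims displace agents, and all the moves that an agent makes before one of her claims are themselves claims. By Lemma \ref{L2}(a) and (b), these paths are sincere. So $\mu^E$ has the stated property.

Let $\lambda$ be any matching with this property. We show by induction on $t$ that $\lambda$ agrees with $\mu^E$ outside $I^t$. This is trivial for $t=1$. Assume that it holds for some $t\leq r$, so that $\lambda$ also agrees with $\mu^t$ outside $I^t$. If $\lambda=\mu^t$, the induction step is immediate. Otherwise, take a sincere farsighted improving path from $\mu^t$ to $\lambda$.

Suppose that some agent is displaced before she has moved. Consider the first time that this happens, and say that $i$ displaces $h$ from $s=\mu^t(h)$. The first move of $i$ then started from $\mu^t(i)$. Hence $\lambda(i)P_i\mu^t(i)$, which implies $i\in I^t$. Sincerity gives $sP_i\mu^t(i)$. By (E2), agent $h$ has higher priority for $s$ than $i$, so the displacement is not feasible.

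Therefore every agent $i$ either keeps $\mu^t(i)$ throughout or makes her first move from it. In both cases $\lambda(i)R_i\mu^t(i)$. Since nobody is below $\mu^t$ at $\lambda$, Lemma \ref{L1} implies that no agent of $I^t\setminus I^{t+1}$ is above $\mu^t$. So $\lambda$ agrees with $\mu^t$, and hence with $\mu^E$, outside $I^{t+1}$. As $I^{r+1}=\emptyset$, we conclude that $\lambda=\mu^E$.
\end{proof}

In particular, whenever the TTC and EADA matchings differ, there is a matching from which farsighted agents cannot reach the TTC matching without using priorities insincerely.

\subsection{Conclusion}

When agents move one at a time and share a horizon of at least five steps, the EADA matching forms a singleton horizon-$k$ vNM stable set in markets of any size. No smaller threshold works for any mechanism. If a Pareto efficient mechanism must also be strategy-proof, the horizon that it needs in the worst case exceeds the number of agents. Limited farsightedness therefore favors EADA over TTC as a way to combine efficiency with stability, and the price is manipulability.

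Three questions remain open. The first is whether Theorem \ref{T1} extends to agents with different horizons. The second is whether it holds with several units when a full object must always release its lowest-priority holder. The third concerns the single horizon $k=4$: we do not know whether some Pareto efficient matching, not necessarily $\mu^E$, always belongs to a horizon-$4$ vNM stable set.

\section*{References}

\begin{description}

\item Abdulkadiro\u{g}lu, A., and T. S\"onmez (2003), ``School choice: A mechanism design approach'', \textit{American Economic Review} 93, 729--747.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022), ``Limited farsightedness in priority-based matching'', arXiv:2212.07427.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2025a), ``School choice with farsighted students'', \textit{Games and Economic Behavior} 149, 148--163.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2025b), ``Limited farsightedness in priority-based matching'', \textit{Journal of Public Economic Theory} 27, e70044.

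\item Do\u{g}an, B., and L. Ehlers (2023), ``Existence of myopic-farsighted stable sets in matching markets'', working paper.

\item Ehlers, L., and T. Morrill (2020), ``(Il)legal assignments in school choice'', \textit{Review of Economic Studies} 87, 1837--1875.

\item Gale, D., and L.S. Shapley (1962), ``College admissions and the stability of marriage'', \textit{American Mathematical Monthly} 69, 9--15.

\item Herings, P.J.J., A. Mauleon, and V. Vannetelbosch (2020), ``Matching with myopic and farsighted players'', \textit{Journal of Economic Theory} 190, 105125.

\item Kesten, O. (2010), ``School choice with consent'', \textit{Quarterly Journal of Economics} 125, 1297--1348.

\item Kirchsteiger, G., M. Mantovani, A. Mauleon, and V. Vannetelbosch (2016), ``Limited farsightedness in network formation'', \textit{Journal of Economic Behavior and Organization} 128, 97--120.

\item Reny, P.J. (2022), ``Efficient matching in the school choice problem'', \textit{American Economic Review} 112, 2025--2043.

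\item Roth, A.E., and M.A.O. Sotomayor (1990), \textit{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}, Cambridge University Press, Cambridge, UK.

\item Shapley, L.S., and H. Scarf (1974), ``On cores and indivisibility'', \textit{Journal of Mathematical Economics} 1, 23--37.

\item Tang, Q., and J. Yu (2014), ``A new perspective on Kesten's school choice with consent idea'', \textit{Journal of Economic Theory} 154, 543--561.

\item Troyan, P., D. Delacr\'etaz, and A. Kloosterman (2020), ``Essentially stable matchings'', \textit{Games and Economic Behavior} 120, 370--390.

\end{description}

\end{document}
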